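# Certifying Local Lipschitz Constants of Random Neural Networks up to the Critical Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting a neural network to a small input region should make it easier to certify. We determine how small the region must be, for Gaussian ReLU networks of width $n$ and fixed depth on an $\ell_\infty$ ball of radius $\epsilon$. Up to logarithmic factors, the local Linear Matrix Inequality (LMI) of Hashemi, Ruths and Fazlyab is asymptotically exact for $\epsilon\ll n^{-1/2}$. Beyond that radius it equals the global bound, which is too large by a factor exponential in the depth. An exponential loss persists for every choice of layerwise quadratic constraints, even on the exact reachable sets. We construct a polynomial-size LMI, with one constraint that couples the layers, that stays exact up to $\epsilon\approx n^{-1/4}$. More generally, size $\exp(\tilde O(1+\epsilon^4n))$ suffices. Assuming the hardness of detecting a sparse negative spike in the Wishart model, this trade-off is optimal: a faster algorithm cannot even improve on the global bound.

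## 1. Introduction

Lipschitz bounds for neural networks enter robustness certificates for classifiers and stability certificates for feedback loops. Usually they are needed only near an operating point. Hashemi, Ruths and Fazlyab (2021) describe each activation layer by incremental quadratic constraints on its reachable set and combine these descriptions in an LMI. On random tanh networks, they observe that the resulting bound rises toward the global one as the input set grows. They close by asking for methods that trade conservatism against computation.

This rise could come from the true Lipschitz constant, from the pre-activation bounds, from the layerwise form of the certificate, or from computational hardness. In this paper we separate these causes for wide Gaussian ReLU networks. The true constant has the same limit at every radius $\epsilon=o(1)$. The certificates behave as follows, with logarithmic factors omitted.

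| Certificate | Exact for | At larger radii |
|---|---|---|
| Local LMI, exact pre-activation bounds | $\epsilon\ll n^{-1/2}$ | equals the global bound |
| Arbitrary layerwise constraints | $\epsilon\ll n^{-1/2}$ | loses a factor exponential in depth |
| New polynomial-size LMI | $\epsilon\ll n^{-1/4}$ | tends to the global bound |
| Best polynomial-time certificate | $\epsilon\ll n^{-1/4}$ | cannot beat the global bound (conditional) |

Only the last lower bound relies on a conjecture.

### 1.1 Related Work

The global certificate is LipSDP (Fazlyab et al., 2019). Noori et al. (2024) characterize all global incremental quadratic constraints of a ReLU layer. Our layerwise lower bound covers these constraints and all their local refinements. Salman et al. (2019) study a barrier of a similar kind for output bounds.

**Local Lipschitz bounds.** Huang et al. (2021) and Muthukumar and Sulam (2022) exploit neurons that remain inactive throughout the input region. At the radii that concern us, no such neuron exists. We use only that few neurons can switch *simultaneously*, an observation familiar from Allen-Zhu et al. (2019). Worst-case hardness is known (Jordan and Dimakis, 2020), but it does not locate a critical radius for typical networks.

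**Sparse quadratic forms.** Our new constraint adapts the sparse PCA relaxation of d'Aspremont et al. (2007) and the restricted isometry certificate of Koiran and Zouzias (2014). Our hardness assumption comes from Ding et al. (2021), and the reduction builds on the quiet planting method of Bandeira et al. (2020). Here we must plant in all layers at once, and then reach the planted activation pattern from inside the input region.

**Notation.** We write $|\cdot|$ for the Euclidean norm or cardinality, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The largest norm of a principal submatrix of $M$ of order at most $t$ is $\|M\|_{(t)}$. Quadratic forms are identified with symmetric matrices. The depth $\ell\ge1$ is fixed and $n\to\infty$ through even integers. Limits are in probability, and "whp" means with probability $1-o(1)$. Constants $c,C$ never depend on $n$.

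## 2. Problem Statement

Let $W_0,\dots,W_\ell\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries, and consider
$$x_0=x,\qquad z_k=W_{k-1}x_{k-1},\qquad x_k=\max(0,z_k)\quad(1\le k\le\ell),\qquad f(x)=W_\ell x_\ell .$$
For $0<\epsilon\le1$, we want to bound the Euclidean Lipschitz constant $L(\epsilon)$ of $f$ on $\mathcal C_\epsilon=\{x:\|x-\mathbf 1\|_\infty\le\epsilon\}$. Stack the pre-activations into $z(x)\in\mathbb R^{\ell n}$ and put $\bar z=z(\mathbf 1)$. Let $D=(D_1,\dots,D_\ell)$ be the diagonal $0/1$ activation pattern at $\mathbf 1$.

An *increment* is a vector $\omega=(p_0,\dots,p_\ell)$ with $p_k=x_k(x)-x_k(y)$ for some $x,y\in\mathcal C_\epsilon$. For any $\omega\in\mathbb R^{(\ell+1)n}$, define
$$q_k=W_{k-1}p_{k-1}-p_k,\qquad e=(p_k-D_kW_{k-1}p_{k-1})_{k=1}^{\ell},\qquad \Phi_\gamma(\omega)=|W_\ell p_\ell|^2-\gamma^2|p_0|^2 .$$

**Definition 1.** A *multiplier* is a quadratic form $Q(\omega)$ that is nonnegative on all increments. It *certifies* $\gamma\ge0$ if $\Phi_\gamma+Q\preceq0$, which implies $L(\epsilon)\le\gamma$.

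Each neuron $i=(k,j)$ provides the multiplier $\psi_i=2(p_k)_j(q_k)_j$. We compare the infima of the values certified by three families.

- $L_{\rm glob}$ uses $\sum_i\lambda_i\psi_i$ with $\lambda\ge0$. This is LipSDP.
- $L_{\rm loc}(\epsilon)$ replaces $\lambda_i\psi_i$ by an arbitrary multiple of $e_i^2$ for each neuron that never switches on $\mathcal C_\epsilon$. This is the ReLU certificate of Hashemi et al. with exact pre-activation bounds.
- $L_{\rm lay}(\epsilon)$ uses any sum of $\ell$ multipliers, the $k$-th depending only on $(p_{k-1},p_k)$. This includes every choice of constraints allowed by their main theorem, regardless of cost.

**Proposition 2.** *If $\epsilon=o(1)$, then $L(\epsilon)\to L_\star$, where*
$$L_\star^2=\min_{u>0}\frac{(1+u)^2(1/2+u)^\ell}{u}.$$
*Moreover, $L_{\rm glob}$ converges to a constant $L_\sharp>2^{(\ell-1)/2}L_\star$.*

There is thus a gap at every depth. For $\ell=1$, $L_\star\approx2.10$ and $L_\sharp>2.59$. All proofs are in the appendices.

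## 3. Joint Representation of Nonlinearities

Every $x\in\mathcal C_\epsilon$ satisfies $|z(x)-\bar z|\le r$, where
$$r^2=\epsilon^2n\sum_{k=1}^{\ell}\prod_{j<k}\|W_j\|^2 .$$
Switching neuron $i$ uses at least $\bar z_i^2$ of this budget. For $\delta>0$, put $F_\delta=\{i:|\bar z_i|\ge\delta\}$ and $s_\delta=2r^2/\delta^2$.

**Lemma 3.** *Let $t\ge2$. Let $Y$ be symmetric, with zero diagonal, supported on $F_\delta\times F_\delta$, and with $\|Y\|_{(t)}\le\tau$. For arbitrary weights,*
$$e^\top Ye+\tau(1+2s_\delta/t)|e|^2 \tag{1}$$
*is a multiplier.*

The matrix $Y$ may couple neurons in different layers. Theorem 5 shows that such coupling cannot be avoided.

## 4. Certifying Larger Regions via Semidefinite Programming

Let $L_t(\epsilon)^2$ be the least value, over the $\ell n$ thresholds $\delta=|\bar z_i|$, of
$$\begin{aligned}\text{minimize}\quad&\gamma^2\\ \text{subject to}\quad&\Phi_\gamma+\textstyle\sum_i\lambda_i\psi_i+e^\top Ye+\tau(1+2s_\delta/t)|e|^2\preceq0,\end{aligned}$$
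where $\lambda\ge0$ and $(Y,\tau)$ is as in Lemma 3. This is a semidefinite program of size $n^{O(t)}$. For $t=2$, the norm constraint is simply $|Y_{ij}|\le\tau$.

**Theorem 4.** *Let $2\le t=o(n/\log n)$.*

*(a) If $\epsilon^4n\log n=o(t)$, then $L_t(\epsilon)\to L_\star$.*

*(b) If $t\log^2n=o(\epsilon^4n)$, then $L_t(\epsilon)\to L_\sharp$.*

In particular, a polynomial-size LMI is asymptotically exact for $\epsilon=o((n\log n)^{-1/4})$. For $\epsilon=n^{-\alpha}$ with $0<\alpha<1/4$, size $\exp(n^{1-4\alpha+o(1)})$ suffices.

## 5. Lower Bounds

### 5.1 Layerwise Constraints

**Theorem 5.** *If $\epsilon=o(n^{-1/2})$, then $L_{\rm loc}(\epsilon)\to L_\star$. There is $C=C(\ell)$ such that, if $\epsilon\ge Cn^{-1/2}\log n$, then whp*
$$L_{\rm loc}(\epsilon)=L_{\rm glob}\qquad\text{and}\qquad \frac{L_{\rm lay}(\epsilon)^2}{L_\star^2}\ge\frac{(9/8)^{\lfloor\ell/2\rfloor}}{6(\ell+2)}-o(1).$$

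We have not optimized the base $9/8$, and the second bound becomes nontrivial only at depths slightly above 100.

### 5.2 Arbitrary Certificates

A *certifier* is an algorithm that returns an upper bound on $L(\epsilon)$ for every choice of weights. We allow real arithmetic and exact Gaussian sampling.

In the *sparse Wishart problem*, one observes independent vectors in $\mathbb R^N$. Their law is either $\mathcal N(0,I)$ (null) or $\mathcal N(0,I-\beta vv^\top)$ (planted). The hidden vector $v$ has independent entries, equal to $\pm s^{-1/2}$ with probability $s/(2N)$ each and zero otherwise. On the negligible event $\beta|v|^2>1$, the null law is used.

**Conjecture 6** (after Ding et al., 2021). *Fix $\beta,a\in(1/2,1)$ and $0<b<2a-1$. Let $s=N^a$, and let the number of samples divided by $N$ converge to a point of $(0,1)$. No algorithm running in time $\exp(O(N^b))$ distinguishes the two laws with error $o(1)$ along an infinite sequence of $N$.*

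Theorem 2.3 of Ding et al. proves the counterpart for polynomial tests: the likelihood ratio projected to degree $o(s^2/N)$ has bounded norm.

Our reduction uses the forms $\Psi_k=2p_k^\top q_k$ and constants $\gamma,\eta,K,\kappa$ chosen in Appendix B. Put $N=2\ell n$ and $m=\lfloor\kappa n\rfloor$.

> **Algorithm 1.** Input: $N-m$ samples in $\mathbb R^N$.
>
> 1. Draw Gaussian weights $W$ and find $X$ with
> $$0\preceq X\preceq (K/n)I,\quad \operatorname{tr}X=1,\quad\langle X,\Phi_\gamma\rangle\ge-\eta,\quad|\langle X,\Psi_k\rangle|\le\eta\ \ \text{for all }k. \tag{2}$$
> If there is none, take $X=0$.
> 2. Let $\Omega$ have $m$ independent $\mathcal N(0,X)$ columns. Collect their vectors $p_k,q_k$ in $P_k,Q_k\in\mathbb R^{n\times m}$. Let $V_k$ be an isometric polar factor of $[P_k\ Q_k]$.
> 3. Let $O\in\mathbb R^{N\times m}$ be a uniformly random orthonormal basis of the orthogonal complement of the samples. Split it into $2\ell$ blocks $O_k^\pm\in\mathbb R^{n\times m}$. Let $B_k$ be the isometric polar factor of $[O_k^+\ O_k^-]$.
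> 4. Draw orthogonal matrices $R_k$ independently and uniformly subject to $R_kV_k=B_k$. With $R_0=R_{\ell+1}=I$, return $\widetilde W_k=R_{k+1}W_kR_k^\top$.

**Theorem 7.** *Fix $0<\alpha<1/4$, $1/2<a<1-2\alpha$ and $0<\gamma_0<L_\sharp$. Let $\epsilon=n^{-\alpha}$ and $s=N^a$. For suitable constants, including $\beta$, Algorithm 1 runs in polynomial time and maps*

- *the null law exactly to the Gaussian law of the weights;*
- *the planted law to a network with $L(\epsilon)>\gamma_0$ whp.*

*Consequently, under Conjecture 6, no certifier running in time $\exp(n^b)$ with $b<1-4\alpha$ returns a value at most $\gamma_0$ whp on Gaussian networks.*

The exponent $1-4\alpha$ matches Theorem 4, and LipSDP attains the value $L_\sharp$.

## 6. Conclusion

For wide Gaussian ReLU networks, layerwise local certificates are exact up to radius $n^{-1/2}$, and one joint constraint extends this to $n^{-1/4}$. Under Conjecture 6, the best efficiently certifiable value then jumps from the true constant to the global LipSDP bound. Our analysis assumes equal widths, including the output, and no biases. Smooth activations and trained weights remain open.

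## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.
- A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.
- Y. Ding, D. Kunisky, A. Wein, A. Bandeira. The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inf. Theory*, 2021. arXiv:2005.11270.
- Z. Fan, Y. Sun, Z. Wang. Principal components in linear mixed models with general bulk. *Ann. Statist.*, 2021.
- M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.
- B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.
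- N. Hashemi, J. Ruths, M. Fazlyab. Certifying incremental quadratic constraints for neural networks via convex optimization. *L4DC*, 2021. arXiv:2012.05981.
- Y. Huang, H. Zhang, Y. Shi, J. Z. Kolter, A. Anandkumar. Training certifiably robust neural networks with efficient local Lipschitz bounds. *NeurIPS*, 2021.
- M. Jordan, A. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. *NeurIPS*, 2020.
- P. Koiran, A. Zouzias. Hidden cliques and the certification of the restricted isometry property. *IEEE Trans. Inf. Theory*, 2014.
- R. Lenczewski, R. Sałapata. Multivariate Fuss–Narayana polynomials and their application to random matrices. *Electron. J. Combin.*, 2013.
- C. Male. The norm of polynomials in large random and deterministic matrices. *Probab. Theory Related Fields*, 2012.
- R. Muthukumar, J. Sulam. Adversarial robustness of sparse local Lipschitz predictors. arXiv:2202.13216, 2022.
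- S. V. Noori, B. Hu, G. Dullerud, P. Seiler. A complete set of quadratic constraints for repeated ReLU and generalizations. arXiv:2407.06888, 2024.
- K. Penson, K. Życzkowski. Product of Ginibre matrices: Fuss–Catalan and Raney distributions. *Phys. Rev. E*, 2011.
- H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.
- H. Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Related Fields*, 2005.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

Consider the increment of $x,y\in\mathcal C_\epsilon$. If $e_i\ne0$, then the state of neuron $i$ at $x$ or at $y$ differs from its state at $\mathbf 1$. Hence $e$ has $\sigma\le s_\delta$ nonzero entries in $F_\delta$. If $\sigma\le t$, then (1) is clearly nonnegative. Otherwise, average $e_I^\top Y_{II}e_I\ge-\tau|e_I|^2$ over the $t$-subsets $I$ of these entries. Since $Y$ has zero diagonal,
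$$\frac{t(t-1)}{\sigma(\sigma-1)}\,e^\top Ye\ge-\frac{\tau t}{\sigma}|e|^2 .$$
Finally, $(\sigma-1)/(t-1)\le2s_\delta/t$. ∎

### A.2 Probabilistic Tools

Put $\rho_t=\sqrt{t\log(3\ell n/t)/n}$. We use four known facts.

**(F1) Strong convergence** (Schultz, 2005; Male, 2012, Proposition 7.3; Fan et al., 2021). Consider a symmetric block matrix whose blocks are fixed polynomials in the $W_k,W_k^\top$. Its spectral distribution has a deterministic limit, and its largest eigenvalue converges to the right end of the support. In particular, we may assume that all $\|W_k\|\le3$.

The same holds for the squared singular values of $W_\ell D'_\ell\cdots D'_1W_0$, if the patterns $D'_k$ are independent of $W$ and $\operatorname{tr}D'_k/n\to d>0$. The $j$-th limiting moment is $1/j$ times the coefficient of $u^{j-1}$ in $((1+u)^2(d+u)^\ell)^j$ (Lenczewski and Sałapata, 2013). The right end is therefore $\min_{u>0}(1+u)^2(d+u)^\ell/u$.

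A product of two independent $\frac n2\times\frac n2$ matrices with $\mathcal N(0,1/n)$ entries has mean singular value tending to $3/8$. This is half the Fuss–Catalan moment $\binom{3j}{j}/(2j+1)$ at $j=1/2$ (Penson and Życzkowski, 2011).

**(F2) Quadratic concentration.** If $G$ is a standard Gaussian $d\times m$ matrix, $m\le d$, and $M$ is fixed, then
$$\|G^\top MG-(\operatorname{tr}M)I\|\le C\|M\|\sqrt{dm}$$
with probability at least $1-2\exp(-m)$. This is the Hanson–Wright inequality combined with a net.

**(F3) Sign symmetry** (Hanin and Nica, 2020). Outside a negligible event, we can write $W_k=\Xi_{k+1}W^\circ_k\Xi_k$. Here the $\Xi_k$ are diagonal sign matrices, $\Xi_0=\Xi_{\ell+1}=I$, and $W^\circ$ is Gaussian and independent of $D$. Indeed, draw $W^\circ$ and a uniform $D$ first, and choose $\Xi_1,\Xi_2,\dots$ in turn to produce that pattern. Each is conditionally uniform, so $W$ is Gaussian. The signs cancel in norms of products of weights and patterns.

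**(F4) The forward pass.** Given the earlier layers, $\bar z_k$ has independent centered Gaussian entries with variance tending to $2^{1-k}$. Thus whp $|\bar z_S|\le C\rho_{|S|}\sqrt n$ for all nonempty $S$, and $|F_\delta^c|\le C\delta n$ for each fixed $\delta$. Given $\bar z$, the $W_k$ are independent Gaussian matrices, conditioned only on $W_kx_k(\mathbf 1)=\bar z_{k+1}$ for $k<\ell$. Each differs from a fresh Gaussian matrix by a matrix of rank at most one, whose norm is bounded whp.

Let $\zeta=(\mathbf 1,\bar z)$. A *class* is a set of coordinates of $\zeta$ in one layer, possibly the input, on which $\zeta$ has constant sign and at least $cn$ entries have modulus at least $c$. The *coarse classes* are the $2\ell$ sets of neurons with a given layer and sign.

Take a bounded number of disjoint classes, determined by $\bar z$ and independent randomness. Let $\Gamma$ be the group of orthogonal maps $U=\operatorname{blkdiag}(U_0,\dots,U_\ell)$ that fix $\zeta$, preserve the coordinate subspace of each class, and fix the remaining coordinates. By (F4), the action $W_k\mapsto U_{k+1}W_kU_k^\top$, with $U_{\ell+1}=I$, preserves the law of $W$ given $\bar z$. A vector or matrix function of $W$ is *covariant* if it transforms as $w\mapsto Uw$ or $M\mapsto UMU^\top$.

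**Lemma 8.** *Condition on a $\bar z$ satisfying (F4).*

*(i) If $w$ is covariant, then with probability at least $1-n^{-2}$, all its coordinates in the classes have modulus at most $C\rho_1|w|$.*

*(ii) Let $M$ be symmetric, covariant and indexed by a union of classes of neurons. Let $\bar M$ be the diagonal matrix obtained by averaging the diagonal of $M$ over each class. Whp, $\|M-\bar M\|_{(t)}\le C\rho_t\|M\|$ for all $t\le\ell n$.*

*Proof.* For (ii), replace $M$ by $UMU^\top$, with $U$ uniform in $\Gamma$ and independent of $M$. This leaves $\bar M$, $\|M\|$ and the law of $M$ unchanged.

Fix a unit vector $u$ with at most $t$ nonzero entries. By (F4), its projection onto the span of the restrictions of $\zeta$ to the classes has norm $O(\rho_t)$. The remaining components of $U^\top u$ are independent and uniform on spheres of dimension at least $cn$. Hence $u^\top UMU^\top u$ has mean $u^\top\bar Mu+O(\rho_t\|M\|)$. By concentration on products of spheres, a deviation of $C\rho_t\|M\|$ has probability at most $2\exp(-cC^2n\rho_t^2)$.

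Take a union bound over $t$ and over $1/4$-nets for all supports. For each $t$, these have at most $\binom{\ell n}{t}9^t\le\exp(3n\rho_t^2)$ points in total. For (i), apply the same argument to $u^\top Uw$ with $u$ a coordinate vector. ∎

Let $A\in\mathbb R^{\ell n\times n}$ be the Jacobian of $z$ at $\mathbf 1$, so that $A\mathbf 1=\bar z$. By (F3) and (F2), the diagonal of $AA^\top$ has average $2^{1-k}+o(1)$ on each coarse class of layer $k$. Lemma 8 gives $\kappa_0>0$ such that whp the row submatrices of $A$ satisfy
$$A_IA_I^\top\succeq2^{-\ell}\mathrm{Id}\qquad\text{whenever }|I|\le\kappa_0n. \tag{3}$$

The next lemma switches a prescribed set of neurons and no others.

**Lemma 9.** *There is an event $\mathcal E$ of probability $1-o(1)$ with the following property. Let $S$ be a set of neurons determined by $\bar z$ and independent randomness, with $|S|\le cn$ and $\rho_1|\bar z_S|\le c$. On $\mathcal E$, except with probability $n^{-2}$, there is an input $x$ with*
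$$\|x-\mathbf 1\|_\infty\le C\rho_1|\bar z_S|,\qquad |z_i(x)|\ge|\bar z_i|/2\ \text{ for all }i,$$
*whose pattern differs from $D$ exactly on $S$.*

*Proof.* Let $\mathcal E$ comprise (3), (F4) and the norm bounds. Fix $\delta$ and $c$ so small that $I=S\cup F_\delta^c$ has at most $\min(\kappa_0,1/4)n$ elements. Let $D'=D+\Delta$ be the desired pattern, viewed as one diagonal matrix. Let $A'$ be the linear pre-activation map with the pattern frozen at $D'$. Then
$$A'=A+T\Delta A'=A+T'\Delta A,$$
where $T$ and $T'$ propagate perturbations of activations to later pre-activations under $D$ and $D'$. Both have bounded norm. The first identity gives $A_I=(\mathrm{Id}-T_{II}\Delta_{II})A'_I$. By (3), $A'_I$ is therefore surjective with bounded pseudoinverse. The second gives $|A'\mathbf 1-\bar z|\le C|\bar z_S|$.

Let $\hat z$ be $\bar z$ with the signs on $S$ reversed, and put
$$h=(A'_I)^\dagger(\hat z-A'\mathbf 1)_I,\qquad x=\mathbf 1+h,\qquad w=A'x-\hat z .$$
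Then $w_I=0$ and $|h|+|w|\le C|\bar z_S|$. The vector $(h,w)$ is covariant when the classes are the input and the coarse classes with $I$ removed. By Lemma 8(i), its entries have modulus at most $C\rho_1|\bar z_S|$, which is below $\delta/2$ if $c$ is small. So $A'x$ has the signs of $\hat z$ and the stated margins. Induction over the layers gives $z(x)=A'x$. ∎

### A.3 Proof of the Exactness Statements

Use $(p_0,e)$ as coordinates for $\omega$. This change of variables and its inverse have bounded norm. Let $J$ be the Jacobian of $f$ at $\mathbf 1$. By (F1) and (F3), $\|J\|\to L_\star$. Every certified value is at least $L(\epsilon)\ge\|J\|$, so only upper bounds are needed.

**Lemma 10.** *Fix $\gamma>L_\star$. There are $g,\kappa_1>0$ such that whp the following holds for some $\lambda\ge0$. The form $H=-\Phi_\gamma-\sum_i\lambda_i\psi_i$ is positive definite on $\{e=0\}$. Its Schur complement $G$, defined by $e^\top Ge=\min_{p_0}H$, has bounded norm, is covariant for the coarse classes, and satisfies*
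$$G_{II}\succeq g\,\mathrm{Id}\qquad\text{whenever }|I|\le\kappa_1n .$$

*Proof.* Fix $\gamma'\in(L_\star,\gamma)$ and take $\lambda$ constant on each coarse class. Note that $\psi_i=0$ whenever $e_i=0$. Hence $H\ge(\gamma^2-\gamma'^2)|p_0|^2$ on $\{e=0\}$, and $G_{ii}$ depends on $\lambda$ only through $\lambda_i$. Also, $G$ is a quadratic polynomial in the $2\ell$ class weights, with bounded covariant coefficients. Applying Lemma 8 to these coefficients gives
$$\|G-\bar G\|_{(t)}\le C\rho_t\quad\text{for all }t\text{ and all weights in }[0,\Lambda],\qquad\Lambda=2^{\ell+1}\gamma^2 . \tag{4}$$

Let $i$ be the first neuron of a class, and let $J'$ be $J$ with the state of this neuron reversed. By (F1) and (F3), whp $\|J\|,\|J'\|\le\gamma'$. Restrict $e$ to the single coordinate $e_i=\theta$, and let $a^\top$ be row $i$ of $A$. Then
$$\psi_i=2\theta(\sigma a^\top p_0-\theta),$$
where $\sigma=1$ if $i$ is inactive and $\sigma=-1$ otherwise. If $\psi_i\ge0$, then $\theta=u\sigma a^\top p_0$ for some $u\in[0,1]$, and $W_\ell p_\ell=((1-u)J+uJ')p_0$. Since $|a|^2\le9^\ell$, we obtain
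$$\psi_i\ge0\ \Longrightarrow\ -\Phi_\gamma\ge(\gamma^2-\gamma'^2)|p_0|^2\ge2g\theta^2,\qquad g=\frac{\gamma^2-\gamma'^2}{2\cdot9^\ell}.$$
At $p_0=a/|a|$ and $\theta=\sigma|a|/2$, (3) gives $\psi_i=|a|^2/2\ge2^{-\ell-1}$. The S-lemma thus provides $\lambda_i\ge0$ with $-\Phi_\gamma-\lambda_i\psi_i\ge2g\theta^2$ for all $(p_0,\theta)$. Evaluating at the same point shows $\lambda_i\le\Lambda$.

For this weight $G_{ii}\ge2g$, so by (4) the class average of the diagonal is at least $2g-o(1)$. Now choose, for each class, the least maximizer in $[0,\Lambda]$ of that average. This choice is invariant under $\Gamma$, so $G$ is covariant. By (4), the conclusion holds for small $\kappa_1$. ∎

Fix $\gamma>L_\star$, and fix $\delta$ so small that $I=F_\delta^c$ has at most $\min(\kappa_1/2,1/4)n$ elements whp.

*First claim of Proposition 2.* If $\epsilon=o(1)$, then $s_\delta=o(n)$. So $e$ has at most $\kappa_1n$ nonzero entries on every increment. Thus $H\ge0$, and hence $\Phi_\gamma\le0$, on increments. ∎

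*First claim of Theorem 5.* Here $r\to0$, so every neuron that can switch lies in $I$. Consider the subspace where $e_i=0$ for all neurons that cannot switch. On it, $H$ is positive definite and the $\psi_i$ of those neurons vanish. By Finsler's lemma, replacing their terms $\lambda_i\psi_i$ by $-\mu e_i^2$, with $\mu$ large, gives a multiplier that certifies $\gamma$. ∎

*Theorem 4(a).* Put $F=F_\delta$ and $G'=G_{FF}-G_{FI}G_{II}^{-1}G_{IF}$. This matrix has bounded norm and is covariant for the coarse classes intersected with $F$. Lemma 10, applied to $I\cup\{i\}$, gives $G'_{ii}\ge g$.

Let $Y$ be the off-diagonal part of $G'$, extended by zero. By Lemma 8, $\tau=\|Y\|_{(t)}\le C\rho_t$. The $I\times I$ block of $G-Y$ and its Schur complement are both at least $g\,\mathrm{Id}$, and the off-diagonal block is bounded. Hence $G-Y\succeq g'\,\mathrm{Id}$ for a constant $g'>0$. On the other hand,
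$$\tau(1+2s_\delta/t)\le C\sqrt{t\log n/n}+C\epsilon^2\sqrt{n\log n/t}\longrightarrow0 .$$
So $H$ dominates the multiplier (1), which is the required LMI. Raising $\delta$ to the next value $|\bar z_i|$ keeps $F_\delta$ and does not increase $s_\delta$. ∎

### A.4 Proof of Theorem 4(b) and the Rest of Proposition 2

Define $L_\sharp$ as the infimum of those $\gamma>0$ for which some $\lambda\in\mathbb R^\ell$ makes the limiting top eigenvalue of $\Phi_\gamma+\sum_k\lambda_k\Psi_k$ negative. Since $\Psi_k\le9|p_{k-1}|^2-|p_k|^2$, we have
$$|p_0|^2\ge10^{-\ell-1}|\omega|^2+\sum_k10^{-k}\Psi_k . \tag{5}$$
This shows that $L_\sharp$ is finite. Negativity of the diagonal blocks forces $\lambda_k>0$, so
$$L_t(\epsilon)\le L_{\rm glob}\le L_\sharp+o(1).$$
Testing the LMI on vectors with all $q_k=0$ gives $L_{\rm glob}\ge\|W_\ell\cdots W_0\|$. By (F1), $L_\sharp^2\ge\min_u(1+u)^{\ell+2}/u$. Substituting $u/2$ for $u$ in the formula for $L_\star$ gives
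$$L_\star^2<2^{1-\ell}\min_{u>0}\frac{(1+u)^{\ell+2}}u\le\min\{2^{1-\ell}L_\sharp^2,\ 6(\ell+2)2^{-\ell}\}. \tag{6}$$

**Lemma 11.** *For $0<\gamma<L_\sharp$ and $\eta>0$, there is $K\ge1$ such that (2) is feasible whp.*

*Proof.* Consider $M=\mu\Phi_\gamma+\sum_k\lambda_k\Psi_k$ with $\mu\ge0$ and $\mu+\|\lambda\|_1\le1$. Its limiting top eigenvalue is nonnegative. For $\mu>0$ this follows from the definition of $L_\sharp$, and for $\mu=0$ the $p_0$ block vanishes. By (F1), a positive fraction of the eigenvalues exceed $-\eta/2$.

Hence, for large $K$, the maximum of $\langle X,M\rangle$ over $\{0\preceq X\preceq(K/n)I,\ \operatorname{tr}X=1\}$ is at least $-\eta/2$. A finite net gives one $K$ for which it is at least $-\eta$ for all $(\mu,\lambda)$. The minimax theorem gives one $X$ that works for all $(\mu,\lambda)$. ∎

*Theorem 4(b).* Let $X^\circ$ be the covariance of $\omega$ when $p_0\sim\mathcal N(0,I/n)$ and $p_k=W_{k-1}p_{k-1}/2$. Then $\langle X^\circ,\Psi_k\rangle\to2\cdot4^{-k}$. With $X$ from Lemma 11, the matrix $X'=X+4^\ell\eta X^\circ$ has norm $O(1/n)$ and satisfies $\langle X',\Psi_k\rangle\ge\eta/2$ whp.

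Rotate the hidden layers by independent uniform orthogonal matrices, transforming $W$ and $X'$ together. The weights remain Gaussian. In each layer, the numbers $\langle X',\psi_i\rangle$ form the diagonal of a uniformly rotated matrix with norm $O(1/n)$ and trace at least $\eta/2$. By concentration on the sphere, they are all positive whp.

Let $X_e$ be the covariance of $e$ under $X'$. Then $\|X_e\|_F=O(n^{-1/2})$. Also $\operatorname{tr}X_e\ge c$, because under $X^\circ$ the first-layer entries of $e$ are $\pm(p_1)_j$. Averaging $\|Y_{II}\|_F^2\le t\tau^2$ over $t$-subsets gives $\|Y\|_F\le\ell n\tau/\sqrt{t-1}$. Finally, (F4) gives $s_\delta\ge c\epsilon^2n/\log n$ at every admissible threshold. The pairing of $X'$ with any multiplier (1) is therefore at least
$$\tau\left(\frac{c\,\epsilon^2n}{t\log n}-C\sqrt{\frac nt}\right)\ge0 .$$
So every certified $\tilde\gamma$ satisfies $\langle X',\Phi_{\tilde\gamma}\rangle\le0$. By (2) and (5), $\tilde\gamma^2\ge\gamma^2-C_\ell\eta$ for small $\eta$. Let $\eta\downarrow0$ and $\gamma\uparrow L_\sharp$. ∎

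Taking $\epsilon=1$ and $t=2$ shows that $L_{\rm glob}\to L_\sharp$. With (6), this completes Proposition 2.

### A.5 Proof of the Lower Bounds in Theorem 5

Apply Lemma 9 to every singleton. Since $\rho_1|\bar z_i|\le Cn^{-1/2}\log n$, whp every neuron switches in $\mathcal C_\epsilon$. Hence $L_{\rm loc}(\epsilon)=L_{\rm glob}$.

**Available increments.** Put $\nu=n/2$. Whp each layer has $\nu\pm n^{0.55}$ active neurons, and at least $cn^{0.6}$ neurons of each sign with $|\bar z_i|\le n^{-0.4}$. Switching a set $S_0$ with $|\bar z_{S_0}|\le1$ therefore gives a pattern $\hat D$ with exactly $\nu$ active neurons per layer.

By Lemma 9, whp $\hat D$ and all patterns differing from it in one neuron occur on open subsets of $\mathcal C_\epsilon$. For any such pattern $D'$, each vector with $p_k=D'_kW_{k-1}p_{k-1}$ for all $k$ is a multiple of an increment. Call it a *trajectory*. Almost surely all square submatrices of the weights are invertible. So every vector supported on the active set of $\hat D_k$ occurs as $p_k$ in a trajectory of $\hat D$.

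We construct $Z_0,\dots,Z_\ell\in\mathbb R^{n\times\nu}$ with the following property. For each $k$ there is an orthogonal $U$, depending on $k$, such that corresponding columns of $Z_{k-1}U$ and $Z_kU$ are consecutive components of a trajectory. The sum of a quadratic form over the columns of a matrix is invariant under right multiplication by $U$. Summing any layerwise LMI over the columns of the stacked $Z_k$ therefore gives
$$\|W_\ell Z_\ell\|_F^2\le\gamma^2\|Z_0\|_F^2 . \tag{7}$$

**Construction.** Let $Z_0$ consist of $\nu$ columns of the identity. For odd $k$, put $Z_k=\hat D_kW_{k-1}Z_{k-1}$. For even $k$, split the rows of $W_{k-1}Z_{k-1}$ into $\nu\times\nu$ blocks $M_+$ and $M_-$, active and inactive under $\hat D_k$. Choose an orthogonal $U$ with $M_-U\succeq0$, and let $\Theta$ be the diagonal part of $M_-U$. Put
$$Z_k=\begin{bmatrix}M_+\\ \Theta U^\top\end{bmatrix}.$$
The $j$-th columns of $Z_{k-1}U$, $Z_kU$ and, if $k<\ell$, $Z_{k+1}U$ belong to one trajectory. Its pattern is $\hat D$ with the $j$-th inactive neuron of layer $k$ switched on. This proves the required property. All $Z_k$ have bounded operator norm.

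**Growth.** Let $k\ge2$ be even. Pair $Z_k$ with the two orthogonal polar factors of its blocks, stacked and divided by $\sqrt2$. Since $\operatorname{tr}\Theta=\|M_-\|_*$, we get
$$\|Z_k\|_*\ge(\|M_+\|_*+\|M_-\|_*)/\sqrt2 .$$
Condition on $\bar z$ and $Z_{k-2}$, and put $\Sigma=(Z_{k-2}^\top Z_{k-2})^{1/2}$. By (F4), up to an error of bounded rank and norm, each $M_\pm$ equals $G\Sigma$, where $G$ is a product of two fresh $\nu\times\nu$ Gaussian matrices. The law of $(G^\top G)^{1/2}$ is invariant under orthogonal conjugation. Thus (F1) and concentration on the sphere give
$$\|M_\pm\|_*\ge\operatorname{tr}\big((G^\top G)^{1/2}\Sigma\big)-O(1)=\tfrac38\|Z_{k-2}\|_*+o(n).$$
With $h=\lfloor\ell/2\rfloor$, it follows that
$$\|Z_{2h}\|_F^2\ge\|Z_{2h}\|_*^2/\nu\ge\nu(9/32)^h-o(n).$$
By (F4) and (F2), $\|W_\ell Z_\ell\|_F^2=2^{2h-\ell}\|Z_{2h}\|_F^2+o(n)$. Now (7) gives $\gamma^2\ge2^{-\ell}(9/8)^h-o(1)$, and (6) finishes the proof. ∎

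## Appendix B. Details of Algorithm 1

We prove Theorem 7. Fix $\gamma\in(\gamma_0,L_\sharp)$ and a small $\eta>0$. Take $K$ from Lemma 11 with $\eta/2$ in place of $\eta$, so that (2) has slack and can be solved in polynomial time. Choose $\kappa$ with $K\sqrt\kappa\le\eta$, and then $\beta$ with $1-\beta\le\eta^2\kappa$. The constants in $O(\eta)$ and $O(\sqrt\eta)$ below depend only on $\ell$.

**The null law.** For any orthogonal $T_1,\dots,T_\ell$, the map $O_k^\pm\mapsto T_kO_k^\pm$ preserves the law of $O$. It sends $B_k$ to $T_kB_k$. Given $(W,\Omega)$, the $R_k$ are therefore independent and uniform, so $\widetilde W$ is exactly Gaussian.

From now on we work under the planted law. Split $v$ into blocks $v_k^\pm$ in the same way as $O$. Whp these have squared norm $1/(2\ell)+o(1)$, and the supports of $v_k^+$ and $v_k^-$ share $o(s)$ indices.

**Step 1: a vector of high gain becomes sparse.** The orthogonal complement of the samples is $E=(I-\beta vv^\top)^{-1/2}E_0$, where $E_0$ is a uniform $m$-dimensional subspace. The projection of $v/|v|$ onto $E_0$ has squared norm $m/N+o(1)$. Its image in $E$ makes an angle with $v$ whose squared tangent is at most $(1-\beta)N/m+o(1)=O(\eta^2)$.

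Moreover, $E\cap v^\perp=E_0\cap v^\perp$ is uniform in $v^\perp$. We may write it as the range of $\Pi G$, where $\Pi$ projects onto $v^\perp$ and $G$ is a standard Gaussian $N\times(m-1)$ matrix. By (F2), up to a rotation on the right, $O$ is within $O(\eta)$ of $[v\ \ \Pi G/\sqrt N]$. Apply (F2) to its blocks, and use $|G^\top u|/\sqrt N=O(\sqrt\kappa)$ for fixed unit vectors $u$. This shows that $[O_k^+\ O_k^-]$ has Gram matrix $I/(2\ell)+O(\eta)$. Hence, for some unit $\xi\in\mathbb R^m$,
$$B_k=\sqrt{2\ell}\,[O_k^+\ O_k^-]+O(\eta),\qquad O\xi=v+O(\eta).$$

By (2) and (F2), the Gram matrix of $[P_k\ Q_k]$ is within $O(\eta)$ of a block diagonal matrix with two bounded nonnegative scalar blocks. Their square roots are then within $O(\sqrt\eta)$. Since $R_kV_k=B_k$, the vector $\omega=\Omega\xi$ satisfies
$$R_kp_k=c_k^+v_k^++O(\sqrt\eta),\qquad R_kq_k=c_k^-v_k^-+O(\sqrt\eta), \tag{8}$$
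with scalars $0\le c_k^\pm\le C_\ell$. Also, (F2), (2) and (5) give, uniformly in $\xi$,
$$\Phi_\gamma(\omega)\ge-O(\eta),\qquad|p_0|^2\ge10^{-\ell-1}-O(\eta). \tag{9}$$

**Step 2: the required pattern occurs in $\mathcal C_\epsilon$.** We claim that whp, on some open subset of $\mathcal C_\epsilon$, the network $\widetilde W$ has a pattern $\widetilde D$ with
$$\widetilde D_kv_k^+=v_k^++o(1),\qquad\widetilde D_kv_k^-=o(1). \tag{10}$$

Put $v_k=[v_k^+\ v_k^-]$ and $u_k=R_k^\top v_k$. Given $(W,\Omega,v)$, we have two properties.

(a) The law of $(R_k)$ is invariant under $R_k\mapsto T_kR_k$ whenever the $T_k$ are orthogonal and $T_kv_k=v_k$. The argument is the one used for the null law.

(b) Each column $u$ of $u_k$ satisfies $\mathbb E[uu^\top]\preceq(|v|^2/m)I$. Indeed, its component in the range of $V_k$ is $V_kB_k^\top v_k^\pm$. As the basis $O$ is uniform, the law of $B_k^\top v_k^\pm\in\mathbb R^m\oplus\mathbb R^m$ is invariant under a common rotation of both halves. The other component of $u$ has a conditionally uniform direction in dimension $n-2m\ge m$.

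Draw uniform orthogonal matrices $R'_k$, independent of everything else. As a function of $(v_k,R'_ku_k)$, choose an orthogonal $H_k$ with $H_kR'_ku_k=v_k$ that fixes all vectors orthogonal to the four columns of $[v_k\ \ R'_ku_k]$. These columns have Gram matrix $I/(2\ell)+o(1)$.

By (a), given $W,\Omega,v$ and the $u_k$, both $(R_k)$ and $(H_kR'_k)$ are uniform among the tuples of orthogonal matrices sending $u_k$ to $v_k$. To prove (10), we may therefore assume that
$$\widetilde W_k=H_{k+1}W'_kH_k^\top,\qquad W'_k=R'_{k+1}W_kR_k'^\top,$$
with identity matrices at indices $0$ and $\ell+1$. The network $W'$ is Gaussian and independent of $v$. We mark its signals with primes.

Ask each neuron of layer $k$ that lies in exactly one of the supports of $v_k^\pm$ to have the corresponding sign. Let $S$ consist of those with the wrong sign in $\bar z'$. Whp $|S|\le2s$, and
$$\rho_1|\bar z'_S|\le C\sqrt{s/n}\,\log n=o(\epsilon),$$
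because $a<1-2\alpha$. Lemma 9 gives an interior point $x$ of $\mathcal C_\epsilon$ at which $W'$ has all the requested signs, with margins $|\bar z'_i|/2$. This point depends only on $W'$ and the support of $v$.

Let $w$ be $z'_k(x)$ or $x'_k(x)$, so that $|w|^2=O(n)$. By (b), the inner products of $w$ with the columns of $R'_ku_k$ have bounded conditional second moments. Averaging over the signs of $v$, its inner products with $v_k^\pm$ have conditional second moments at most $|w|^2/s$. This is $o(s)$ because $a>1/2$. Hence $H_k$ and $H_k^\top$ move $w$ by $o(\sqrt s)$, and induction over the layers gives
$$|\tilde z(x)-z'(x)|=o(\sqrt s).$$

Fix $\delta>0$. By independence and (F4), only $O(\delta s)$ neurons in the supports have $|\bar z'_i|<\delta$. Only $o(s)$ neurons have $|\tilde z_i(x)-z'_i(x)|\ge\delta/2$. As $\delta$ is arbitrary, all but $o(s)$ of the requested signs hold strictly for $\widetilde W$ at $x$, and hence near $x$. Finitely many polyhedral pattern regions cover a neighborhood of $x$, so one of them has interior there. This proves (10).

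**Step 3: the gain is attained.** By (8) and (10),
$$\widetilde D_k\widetilde W_{k-1}R_{k-1}p_{k-1}=\widetilde D_kR_k(p_k+q_k)=R_kp_k+O(\sqrt\eta).$$
The Jacobian on that open set therefore maps $p_0$ to $W_\ell p_\ell+O(\sqrt\eta)$. By (9), $L(\epsilon)\ge\gamma-O(\sqrt\eta)$, which exceeds $\gamma_0$ for small $\eta$.

Finally, given $0<b<1-4\alpha$, choose $a$ with $(1+b)/2<a<1-2\alpha$. Suppose a certifier runs in time $\exp(n^b)$ and returns at most $\gamma_0$ whp on Gaussian networks. On the output of Algorithm 1 under the planted law, it must return more than $\gamma_0$ whp. It thus distinguishes the two laws, contradicting Conjecture 6. ∎
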